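# The Order of Accuracy of Rotation Sampling for Finite Markov Chains, and Conditions for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation sampling simulates $k$ tours of a Markov chain in parallel and spreads the tours in each state evenly over the possible moves. Fishman bounded the variance of the sample mean reward by $O((\ln k)^2/k^2)$ and showed that the gain in efficiency over serial simulation has order at least $k^2/(\ln k)^3$. For a fixed finite irreducible chain with tours of unbounded length, this paper improves the two orders to $\ln k/k^2$ and $k^2/(\ln k)^2$.

When the rewards avoid finitely many hyperplanes, the paper also determines the variance up to constant factors for every $k$. For such rewards, along a set of $k$ of density one, both new orders are exact, with limiting constants, and the estimator is asymptotically normal. For nearest neighbor chains with such rewards, normality holds along all $k$ unless the reciprocal of the decay rate of the tour length is a Pisot number. Examples show that exceptional values of $k$ do occur.

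## Introduction

An experimenter who makes replications dependent needs to know how much accuracy is gained and whether a confidence interval can still be formed. Fishman (1981, 1983a) raised both questions for the rotation sampling plan of Fishman and Huang (1983), applied to $k$ parallel tours of a finite Markov chain. Theorems 4 and 6 of his 1981 report give variance $O((\ln k)^2/k^2)$ and relative efficiency of order at least $k^2/(\ln k)^3$. Its last section argues that the estimator does not converge to normality and leaves variance estimation open. We know of no later improvement of these bounds for this estimator.

Related methods have received more attention. They include the array-RQMC method of L'Ecuyer, Lécot and Tuffin (2008), with variance $O(k^{-3/2})$ for certain one-dimensional chains, and its fixed-horizon analysis for Metropolis–Hastings chains in Du, Dick, Pan and Zhu (2026). Rabani, Sinclair and Wanka (1998), Berenbrink et al. (2015) and Shiraga (2018) bound the effect of rounding on tokens moved by a transition matrix. Holroyd and Propp (2010) obtain error $O(1/k)$ with rotor walks, whose paths are deterministic rather than samples of the chain. The telescoping identity in that paper and the martingale of rounding errors used in load balancing are the starting point here. Theorem 1(i) below is a short application of those two ideas.

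The present paper goes on to obtain matching lower bounds and limit laws. The difficulty is that the variance added at each step depends on fractional parts of random occupancy numbers, and hence on the arithmetic of $k$. Moreover, two runs with nearby occupancies need not ever merge. We show that they merge with probability bounded away from zero whenever the mean flows stay near integers for a few steps, and that for most $k$ this happens often.

Section 1 describes the sampling plan and finds the order of the variance for each $k$. Section 2 treats normality in the nearest neighbor model, and Section 3 compares an exact calculation with Fishman's experiment. Section 4 gives the limit theorem for general finite chains and a variance estimator. Section 5 lists open questions.

## 1. Rotation Sampling in Parallel Simulation

Consider an irreducible chain on $\{0,\ldots,n\}$ with transition matrix $p=(p_{ij})$. A *tour* runs from state 0 to the next entry into 0 and earns $A_{ij}$ on each move from $i$ to $j$. Let $\mu$ and $\tau^2$ be the mean and variance of its reward, and let $\omega$ be its mean length.

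Let $Q=(p_{ij})_{i,j\ge1}$ have spectral radius $\beta<1$. We assume throughout that $\beta>0$, which means that tour length is unbounded. Positive constants $c,C$ may depend on $p$ and $A$, but not on $k$.

Put $q_{ij}=p_{i0}+\cdots+p_{ij}$ and $q_{i,-1}=0$. Rotation sampling assigns to the $K$ tours in state $i$ a uniformly rotated set of $K$ equally spaced points of $[0,1)$. A tour moves to $j$ if its point lies in $[q_{i,j-1},q_{ij})$. The numbers moving to the various states then have the joint law of

$$N_{ij}(K,U)=\lfloor Kq_{ij}+U\rfloor-\lfloor Kq_{i,j-1}+U\rfloor ,\tag{1}$$

with $U$ uniform on $[0,1)$.

Start with $K_{00}=k$ and $K_{i0}=0$ for $i\ge1$. With independent uniforms $U_{i\ell}$, set

$$K_{ij,\ell+1}=N_{ij}(K_{i\ell},U_{i\ell}),\qquad K_{j,\ell+1}=\sum_iK_{ij,\ell+1}\quad(j\ge1).$$

Completed tours are removed, so that $K_{0\ell}=0$ for $\ell\ge1$. The estimator and its cost are

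$$R'_k=\frac1k\sum_{\ell\ge0}\sum_{i,j}A_{ij}K_{ij,\ell+1},\qquad S'_k=\#\{(i,\ell):K_{i\ell}>0\}.$$

The serial estimator $R_k$ has variance $\tau^2/k$ and mean cost $k\omega$. For $\tau^2>0$, Fishman's relative efficiency is, apart from a fixed ratio of unit costs,

$$V_k=\frac{\omega\tau^2}{E S'_k\,\operatorname{var}R'_k}.$$

Let $h_i$ be the mean reward from state $i\ge1$ until entry into 0. Put $h_0=0$ and $g_{ij}=A_{ij}+h_j$. If $m_{i1}<\cdots<m_{is_i}$ are the states that can follow $i$, define

$$\Delta_{ir}=g_{i,m_{i,r+1}}-g_{i,m_{ir}}\quad(r<s_i),\qquad \Delta_{is_i}=-\sum_{r<s_i}\Delta_{ir},\qquad D=\max_i\sum_{r<s_i}|\Delta_{ir}|.$$

Call the rewards *regular* if $\sum_{r\in I}\Delta_{ir}\neq0$ for every $i$ and every nonempty $I\subseteq\{1,\ldots,s_i-1\}$. The linear map $A\mapsto g$ is invertible, because $h_i=\sum_jp_{ij}g_{ij}$ for $i\ge1$. Regularity therefore excludes only finitely many hyperplanes.

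Let $a_{i\ell}$ be the probability that a tour makes its move number $\ell+1$ from state $i$, so that $EK_{i\ell}=ka_{i\ell}$. With $\{x\}$ denoting fractional part, put

$$\phi(x)=\{x\}(1-\{x\}),\qquad H_k=\sum_{\ell\ge0}\sum_{i,j}\phi(ka_{i\ell}p_{ij}).$$

**Theorem 1.** For every $k\ge2$:

(i) $k^2\operatorname{var}R'_k\le \tfrac14D^2\,ES'_k$ and $ES'_k\le C\ln k$. Hence
$$\operatorname{var}R'_k\le C\,\frac{\ln k}{k^2}\qquad\text{and, if }\tau^2>0,\qquad V_k\ge c\,\frac{k^2}{(\ln k)^2}.$$

(ii) $H_k\le\sum_{\ell,i,j}\operatorname{var}K_{ij,\ell+1}\le CH_k$.

(iii) $k^2\operatorname{var}R'_k\le CH_k$. For regular rewards, also $k^2\operatorname{var}R'_k\ge cH_k$.

All proofs appear in the Appendix.

An integer random variable with mean $x$ has variance at least $\phi(x)$. The lower bound in (ii) therefore holds for every joint distribution of $k$ tours. Thus, for each $k$, rotation sampling minimizes the summed variance of the step-by-step transition counts up to a constant factor.

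Part (iii) reduces the order of the variance to a deterministic sum. To describe its growth, recall that a *Pisot number* is a real algebraic integer greater than 1 whose other conjugates have modulus less than 1. The integers $2,3,\ldots$ are examples. A matrix is *primitive* if one of its powers is strictly positive.

**Theorem 2.** Let $Q$ be primitive.

(i) If $1/\beta$ is not a Pisot number, then $H_k\to\infty$.

(ii) There is a set $\mathcal E$ of Hausdorff dimension zero, the same for all chains, such that $H_k\ge c\ln k$ for all large $k$ whenever $1/\beta\notin\mathcal E$.

In case (ii), regular rewards give a variance of exact order $\ln k/k^2$ for all large $k$.

## 2. The Nearest Neighbor Model

In this model $p_{01}=1$, and state $i\ge1$ leads only to $i-1$ and $\min(i+1,n)$, each with positive probability. Then $Q$ is primitive, and regularity means $\Delta_{i1}\ne0$ for $i=1,\ldots,n$. This holds, for example, if $A_{ij}=A_i>0$ for $i\ge1$, since $h_i$ then increases strictly. Let $\Phi$ be the standard normal distribution function and put $Z_k=(R'_k-\mu)/(\operatorname{var}R'_k)^{1/2}$.

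**Theorem 3.** For the nearest neighbor model with regular rewards:

(i) $\sup_x|\operatorname{pr}(Z_k\le x)-\Phi(x)|\le CH_k^{-1/5}$ for every $k\ge2$.

(ii) If $1/\beta$ is not a Pisot number, then $Z_k\Rightarrow N(0,1)$ as $k\to\infty$. If $1/\beta\notin\mathcal E$, the error in (i) is $O((\ln k)^{-1/5})$.

(iii) Suppose also that the rewards are integers. Then $Z_k\Rightarrow N(0,1)$ along a sequence if and only if $H_k\to\infty$ along it. For $n=1$, convergence along all $k$ holds if and only if $1/\beta$ is not a Pisot number.

Each state contributes only one Bernoulli trial per step, as Fishman observed. Normality comes from the accumulation of these trials over a run whose length grows like $\ln k$.

## 3. An Illustration

The M/M/1 queue with capacity 1 and activity level 0.5 has $n=1$ and $p_{11}=\beta=1/3$. By induction, $K_{1,\ell+1}$ is the floor or the ceiling of its mean $k/3^\ell$. The next split has variance $2/9$, unless $K_{1,\ell+1}$ is a multiple of 3, in which case it is deterministic.

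Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. Identity (A.3) of the Appendix gives

$$k^2\operatorname{var}R'_k=\frac29\Delta_{11}^2\sum_{\ell\ge1}\min\bigl(1,3\langle k/3^{\ell}\rangle\bigr),\tag{2}$$

while $k\operatorname{var}R_k=\Delta_{11}^2/3$. Table 1 compares the resulting variance ratios with Table 2 of Fishman (1981). His figures concern a ratio estimator and rest on 1000 runs, so only approximate agreement should be expected.

**Table 1. Serial variance divided by rotation sampling variance**

| $k$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 |
|---|---|---|---|---|---|---|---|---|
| From (2) | 1.50 | 2.25 | 4.50 | 6.75 | 11.57 | 23.14 | 36.68 | 74.29 |
| Fishman | 1.38 | 2.20 | 4.09 | 6.80 | 10.43 | 26.21 | 34.40 | 73.19 |

The sum in (2), averaged over $k\le N$, is asymptotic to $(2/3)\ln N/\ln3$. Yet it equals $3/2$ whenever $k$ is a power of 3. A limit theorem valid for all chains must therefore omit some values of $k$.

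## 4. The General Finite Chain

A set of positive integers has *density one* if it contains $N-o(N)$ of the first $N$ integers.

**Theorem 4.** There are a set $\mathcal K$ of density one and a constant $\kappa>0$, both depending only on $p$, with the following property. For each reward array there is a $\sigma^2\ge0$ such that, as $k\to\infty$ in $\mathcal K$:

(i) $k^2\operatorname{var}R'_k/\ln k\to\sigma^2$ and $ES'_k/\ln k\to\kappa$.

(ii) $k(R'_k-\mu)/(\ln k)^{1/2}\Rightarrow N(0,\sigma^2)$.

(iii) For regular rewards, $\sigma^2>0$ and
$$V_k\sim\frac{\omega\tau^2}{\kappa\sigma^2}\cdot\frac{k^2}{(\ln k)^2}.$$

(iv) Fix the positions of the positive entries of $p$, with $Q$ primitive. For Lebesgue almost every such $p$, and for all rewards,
$$\sigma^2=\frac1{12\ln(1/\beta)}\sum_{i=1}^n\sum_{r=1}^{s_i}\Delta_{ir}^2,\qquad \kappa=\frac n{\ln(1/\beta)}.$$

Thus neither order in Theorem 1(i) can be improved for any chain with $\beta>0$ and regular rewards. Parts (i)–(iii) allow $Q$ to be reducible or periodic. The words "almost every" in (iv) are needed: Section 3 gives $\sigma^2=4\Delta_{11}^2/(27\ln3)$, whereas the formula would give $\Delta_{11}^2/(6\ln3)$.

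Part (ii) also covers ratio estimators. If a second reward array $\tilde A$ has tour mean $\tilde\mu\ne0$, apply (ii) to $A-(\mu/\tilde\mu)\tilde A$ and use Slutsky's theorem.

### A Nonnormal Limit

For general chains, growth of $H_k$ does not imply normality. Take $n=4$ with

$$p_{01}=p_{21}=p_{41}=p_{30}=1,\qquad (p_{10},p_{12},p_{13},p_{14})=(\tfrac13,\tfrac16,\tfrac13,\tfrac16).$$

By (1), for $m\ge1$ the occupancy of state 1 changes over two steps as follows:

- $3^m$ becomes $3^{m-1}$.
- Each of $3^m\pm1$ becomes one of $3^{m-1}\pm1$.
- $3^m+2$ becomes $3^{m-1}$ with probability $1/3$, and $3^{m-1}+1$ otherwise.

The variance $f_1(K)$ added by a split at state 1, given in (A.2), is even and has period 6 in $K$. Take $k=3^m+2$, condition on the first split, and apply the martingale central limit theorem. Then $k(R'_k-\mu)/m^{1/2}$ converges in law to the mixture

$$\tfrac13N(0,f_1(3))+\tfrac23N(0,f_1(2)).$$

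If the reward counts visits to state 1, then $f_1(3)=0$ and $f_1(2)=2$. The two variances remain different for nearby regular rewards, and the limit is then not normal.

### Variance Estimation

Let $\hat h_0=0$, and let $\hat h_1,\ldots,\hat h_n$ be any estimates that converge in probability to $h_1,\ldots,h_n$ as $k\to\infty$. Averages over $\lceil(\ln k)^{1/2}\rceil$ pilot paths from each state suffice, at mean cost $o(\ln k)$. Define

$$\hat W_k=\sum_{\ell,i}\Bigl[\sum_j(K_{ij,\ell+1}-K_{i\ell}p_{ij})(A_{ij}+\hat h_j)\Bigr]^2 .$$

**Theorem 5.** Let the rewards be regular. Let $k\to\infty$ in $\mathcal K$ or, for the nearest neighbor model, along any sequence with $H_k\to\infty$. Then $\hat W_k/(k^2\operatorname{var}R'_k)\to1$ in probability, and $k(R'_k-\mu)/\hat W_k^{1/2}\Rightarrow N(0,1)$.

Under these conditions one parallel run and a small pilot sample give an asymptotically valid confidence interval.

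## 5. Unresolved Issues

### The Exceptional Set

The proof of Theorem 4 gives no rate of convergence and no test for membership in $\mathcal K$. For general chains, it would be useful to have a condition for normality that can be checked for a given $k$.

### Large State Spaces

Our constants depend on the chain. However, the first inequality in Theorem 1(i) and its proof remain valid for a countable positive recurrent chain, provided that rewards are bounded, each state has finitely many successors, and $D<\infty$.

Consider the tour length $T$ of the stable M/M/1 queue with unlimited capacity. Here $h_i$ is linear in $i$, so $D<\infty$, and

$$ES'_k\le1+\sum_{\ell\ge1}\min(\ell,\,k\operatorname{pr}(T>\ell))=O((\ln k)^2).$$

The variance is therefore $O((\ln k)^2/k^2)$, compared with the bound $O((\ln k)^4/k^2)$ for band chains in Fishman (1983b). We have no limit theorem in this setting.

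## Appendix

### Preliminaries

For $\ell\ge1$, let $K_\ell=(K_{1\ell},\ldots,K_{n\ell})$ and $a_\ell=(a_{1\ell},\ldots,a_{n\ell})=a_1Q^{\ell-1}$ be row vectors. Let $w_i\ge1$ be the mean time to reach 0 from $i\ge1$, and put

$$\|x\|=\sum_{i=1}^nw_i|x_i|,\qquad \alpha=1-\frac1{\max_iw_i},\qquad b=\frac{n\sum_iw_i}{1-\alpha}.$$

Since $Qw=w-\mathbf 1\le\alpha w$, we have $\|xQ\|\le\alpha\|x\|$ and $\beta\le\alpha<1$. In particular,

$$\operatorname{pr}(K_\ell\neq0)\le k\|a_\ell\|\le Ck\alpha^\ell.\tag{A.1}$$

The function $\phi$ is 1-Lipschitz and satisfies $\langle x\rangle/2\le\phi(x)\le\langle x\rangle$.

Definition (1) makes sense for negative integers $K$ as well. In all cases $N_{ij}(K,U)$ is the floor or the ceiling of $Kp_{ij}$. It has mean $Kp_{ij}$, absolute mean $|K|p_{ij}$ and variance $\phi(Kp_{ij})$.

The rule $K^+_j=\sum_{i\ge1}N_{ij}(K_i,U_i)$ thus defines a Markov kernel $P$ on all of $\mathbb Z^n$, which governs $(K_\ell)_{\ell\ge1}$. For $x\in\mathbb R^n$, let $z(x)$ be a coordinatewise nearest integer vector, and put

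$$\mathcal B(x)=\{K\in\mathbb Z^n:\|K-x\|\le b\},\qquad \eta(x)=\sum_{i\ge1}\sum_{j\ge0}\langle x_ip_{ij}\rangle .$$

The set $\mathcal B(x)$ contains every vector obtained by rounding the coordinates of $x$ up or down.

**Lemma 1.** Let $K\in\mathbb Z^n$ and $x\in\mathbb R^n$.

(i) If $K\in\mathcal B(x)$, then $K^+\in\mathcal B(xQ)$. Hence $K_\ell\in\mathcal B(ka_\ell)$ for $\ell\ge1$.

(ii) $E\|K^+-z(xQ)\|\le\alpha\|K-z(x)\|+C\eta(x)$.

*Proof.* Part (i) follows from $\|K^+-KQ\|\le n\sum_jw_j=(1-\alpha)b$ and the fact that $K_1$ is a rounding of $ka_1$.

For (ii), write $z=z(x)$, let $y_{ij}$ be a nearest integer to $x_ip_{ij}$, and put $\eta_i=\sum_j\langle x_ip_{ij}\rangle$. Then $|x_i-z_i|\le\eta_i$, and so $|z_iq_{ij}-\sum_{m\le j}y_{im}|\le2\eta_i$. Since $E|\lfloor s+U\rfloor-\lfloor t+U\rfloor|=|s-t|$ for real $s,t$,

$$E\,|N_{ij}(K_i,U_i)-y_{ij}-N_{ij}(K_i-z_i,U_i)|\le4\eta_i .$$

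The integer $\sum_iy_{ij}$ lies within $\eta(x)$ of $(xQ)_j$, and hence within $2\eta(x)$ of $z(xQ)_j$. Therefore

$$E|K_j^+-z(xQ)_j|\le\sum_i|K_i-z_i|p_{ij}+6\eta(x).$$

Multiply by $w_j$ and sum over $j\ge1$. ∎

### Proof of Theorem 1

Let $Y_i(K,u)=\sum_j[N_{ij}(K,u)-Kp_{ij}]g_{ij}$ and $f_i(K)=EY_i(K,U)^2$. Write $q_i(r)=q_{i,m_{ir}}$. Summation by parts gives

$$Y_i(K,u)=\sum_{r<s_i}\Delta_{ir}\bigl(Kq_i(r)-\lfloor Kq_i(r)+u\rfloor\bigr)=\sum_{r\le s_i}\Delta_{ir}\{Kq_i(r)+u\}.$$

As $u$ runs through $[0,1)$, each floor increases at most once, by one. Thus $Y_i(K,U)$ has mean zero and range at most $D$. It follows that $|Y_i|\le D$ and $f_i\le D^2/4$. Also $f_i(0)=0$.

Since $\sum_r\Delta_{ir}=0$ and $\operatorname{var}(\{s+U\}-\{t+U\})=\phi(s-t)$, the second expression for $Y_i$ gives

$$f_i(K)=-\sum_{1\le r<r'\le s_i}\Delta_{ir}\Delta_{ir'}\,\phi\bigl(K[q_i(r')-q_i(r)]\bigr).\tag{A.2}$$

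*Part (i).* Put $\Sigma=\sum_{\ell\ge1}\sum_{j\ge1}K_{j\ell}h_j$, a finite sum almost surely. Then

$$\sum_{\ell,i,j}K_{ij,\ell+1}g_{ij}=kR'_k+\Sigma,\qquad \sum_{\ell,i,j}K_{i\ell}p_{ij}g_{ij}=k\mu+\Sigma.$$

The terms $Y_i(K_{i\ell},U_{i\ell})$, ordered by $\ell$ and then by $i$, are martingale differences. Their variances are summable by (A.1). Subtracting the two identities gives

$$k(R'_k-\mu)=\sum_{\ell,i}Y_i(K_{i\ell},U_{i\ell}),\qquad k^2\operatorname{var}R'_k=EW_k,\qquad W_k=\sum_{\ell,i}f_i(K_{i\ell}).\tag{A.3}$$

Now $W_k\le D^2S'_k/4$. By (A.1), $ES'_k\le1+n\sum_{\ell\ge1}\min(1,Ck\alpha^\ell)\le C\ln k$.

*Part (ii).* Put $J_k=\sum_{\ell,i,j}E\phi(K_{i\ell}p_{ij})$. Let $\varepsilon_1=K_1-ka_1$ and $\varepsilon_{\ell+1}=K_{\ell+1}-K_\ell Q$. Then $\sum_\ell E\|\varepsilon_\ell\|^2\le CJ_k$. Since $K_\ell-ka_\ell=\sum_{t\le\ell}\varepsilon_tQ^{\ell-t}$, the Cauchy–Schwarz inequality gives

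$$\|K_\ell-ka_\ell\|^2\le(1-\alpha)^{-1}\sum_{t\le\ell}\alpha^{\ell-t}\|\varepsilon_t\|^2 .$$

Hence $\sum_{\ell,i}\operatorname{var}K_{i\ell}\le CJ_k$. Moreover,

$$\phi(ka_{i\ell}p_{ij})\le\operatorname{var}K_{ij,\ell+1}=E\phi(K_{i\ell}p_{ij})+p_{ij}^2\operatorname{var}K_{i\ell},$$

where the inequality holds because the count is an integer. Summing gives $H_k\le\sum\operatorname{var}K_{ij,\ell+1}\le CJ_k$.

It remains to show that $J_k\le CH_k$. We have $\sum_{\ell\ge1}\eta(ka_\ell)\le2H_k$ and

$$E\|K_1-z(ka_1)\|=\sum_{j\ge1}w_j\langle kp_{0j}\rangle\le CH_k.$$

Iterating Lemma 1(ii) yields $\sum_{\ell\ge1}E\|K_\ell-z(ka_\ell)\|\le CH_k$. For $\ell\ge1$,

$$\phi(K_{i\ell}p_{ij})\le\phi(ka_{i\ell}p_{ij})+\|K_\ell-z(ka_\ell)\|+\eta(ka_\ell).$$

The terms of $J_k$ and $H_k$ with $\ell=0$ agree. This proves (ii), together with

$$cH_k\le J_k\le CH_k.\tag{A.4}$$

*Part (iii).* The Cauchy–Schwarz inequality gives $f_i(K)\le C\sum_j\phi(Kp_{ij})$.

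Now let the rewards be regular, and suppose that $N_{ij}(K,u)\ne N_{ij}(K,u')$ with $u<u'$. The two counts differ by exactly one. Also $Y_i(K,u)-Y_i(K,u')=\sum_{r\in I}\Delta_{ir}$ for some nonempty $I\subseteq\{1,\ldots,s_i-1\}$. Consequently, for all $u,u'$,

$$[Y_i(K,u)-Y_i(K,u')]^2\ge c\,[N_{ij}(K,u)-N_{ij}(K,u')]^2.$$

Integrating over $u$ and $u'$ gives $f_i(K)\ge c\,\phi(Kp_{ij})$ for each $j$. Apply (A.3) and (A.4). ∎

### Proof of Theorem 2

Put $\theta=1/\beta$. By the Perron–Frobenius theorem, $a_{1\ell}=c_0\beta^\ell+O(\beta_1^\ell)$ with $c_0>0$ and $0<\beta_1<\beta$. Choose the integer $\ell_k$ so that $t_k=kc_0\beta^{\ell_k}\in[1,\theta)$. Then $\ell_k=\ln k/\ln\theta+O(1)$.

Fix $\epsilon\in(0,1)$ with $\beta_1^{1-\epsilon}<\beta$. The errors $k\beta_1^\ell$, summed over $\ell\ge(1-\epsilon)\ell_k$, tend to zero. Since $\langle\cdot\rangle$ is subadditive,

$$2H_k\ge\sum_{\ell\ge1}\langle ka_{1\ell}\rangle\ge\sum_{0\le m\le\epsilon\ell_k}\langle t_k\theta^m\rangle-o(1).\tag{A.5}$$

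*Part (i).* Suppose $H_k$ is bounded along a subsequence. A limit point $t\in[1,\theta]$ of the corresponding $t_k$ then satisfies $\sum_{m\ge0}\langle t\theta^m\rangle<\infty$. Pisot (1938) proved that if $\theta>1$, $t\neq0$ and $\sum_{m\ge0}\langle t\theta^m\rangle^2<\infty$, then $\theta$ is a Pisot number. This proves (i).

*Part (ii).* Let $\mathcal E$ be the set of $\theta>1$ for which

$$\liminf_{L\to\infty}\ \min_{1\le t\le\theta}\ \frac1L\sum_{m=0}^L\langle t\theta^m\rangle=0.$$

By (A.5), it suffices to show that $\mathcal E$ has dimension zero. The counting argument is that of Erdős (1940) and Kahane (1971).

Restrict $\theta$ to an interval $[\theta_1,\theta_2]\subset(1,\infty)$, on which the constants now depend. Write $t\theta^m=y_m+\zeta_m$ with $y_m$ an integer and $|\zeta_m|\le1/2$. Then $y_m\ge\theta^m/2$. With $\delta_m=y_{m+1}-\theta y_m=\theta\zeta_m-\zeta_{m+1}$,

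$$\Bigl|y_{m+2}-\frac{y_{m+1}^2}{y_m}\Bigr|=\Bigl|\delta_{m+1}-\delta_m\frac{y_{m+1}}{y_m}\Bigr|\le C(|\zeta_m|+|\zeta_{m+1}|+|\zeta_{m+2}|).$$

Given $y_m$ and $y_{m+1}$, there are boundedly many choices for $y_{m+2}$. There is at most one when the right side is below $1/2$. If $\sum_{m\le L}|\zeta_m|\le\delta L$, the right side is below $1/2$ for all but $C\delta L$ indices.

The number of possible sequences $y_0,\ldots,y_L$ is therefore at most $Ce^{\psi(\delta)L}$, where $\psi(\delta)\to0$ as $\delta\to0$. Each sequence places $\theta$ within $C\theta_1^{-L}$ of $y_L/y_{L-1}$. Every point of $\mathcal E\cap[\theta_1,\theta_2]$ is covered in this way for infinitely many $L$. That set thus has dimension at most $\psi(\delta)/\ln\theta_1$. Let $\delta\to0$ and take a countable union of intervals. ∎

### Proof of Theorem 3

We first bound $\operatorname{var}W_k$ by a Lipschitz coupling argument of the kind used in Joulin and Ollivier (2010). For a nonnegative $K\in\mathbb Z^n$, let $G(K)$ be the expected total of $\sum_{i\ge1}f_i$ along a run of $P$ started at $K$.

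Drive runs from $K$ and from $K+\mathbf e_i$ with the same uniforms, where $\mathbf e_i$ is the $i$th unit vector. For $0<q<1$, the variable $\lfloor(K_i+1)q+U\rfloor-\lfloor K_iq+U\rfloor$ is Bernoulli with mean $q$. Since each state $i\ge1$ has two successors, the runs differ by one tour, which follows the original chain until it enters 0. Hence $|G(K+\mathbf e_i)-G(K)|\le D^2w_i/4$, and $G$ is Lipschitz in $\|\cdot\|$.

The vector $K_1$ is deterministic, and $W_k$ is square integrable by (A.1). The successive conditional expectations of $W_k$ have increments $G(K_{\ell+1})-E[G(K_{\ell+1})\mid K_\ell]$. Comparing two conditionally independent copies of $K_{\ell+1}$ bounds the second moment of this increment by $CE\|\varepsilon_{\ell+1}\|^2$. Therefore

$$\operatorname{var}W_k\le CJ_k\le CH_k.\tag{A.6}$$

Heyde and Brown (1970) proved the following. If finitely many martingale differences $X_m$ have conditional variances summing to $W$, and $s^2=EW>0$, then

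$$\sup_x\Bigl|\operatorname{pr}\Bigl(\sum X_m\le sx\Bigr)-\Phi(x)\Bigr|\le C_0\Bigl[\frac{\sum EX_m^4+\operatorname{var}W}{s^4}\Bigr]^{1/5},$$

with $C_0$ absolute. Apply this to the partial sums in (A.3) and pass to the limit. Here $\sum EX_m^4\le D^2s^2$ and $cH_k\le s^2\le CH_k$, so (A.6) proves (i). Theorem 2 then gives (ii).

For (iii), suppose $H_k$ is bounded along a subsequence. Then $kR'_k$ is an integer variable with bounded variance. By Chebyshev's inequality it has an atom whose mass is bounded away from zero, so $Z_k$ cannot converge to a continuous law.

Finally, let $n=1$ and let $\theta=1/\beta$ be a Pisot number. The trace of $\theta^r$ is an integer for $r\ge0$, so $\sum_{r\in\mathbb Z}\langle\theta^r\rangle<\infty$. If $k$ is a nearest integer to $\theta^m$, then

$$H_k\le3\sum_{\ell\ge0}\langle k\beta^\ell\rangle\le3\sum_{r\in\mathbb Z}\langle\theta^r\rangle+\frac3{2(1-\beta)},$$

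a bound independent of $m$. ∎

### Three Lemmas for Theorem 4

The numbers $\lambda/|\lambda|$, for nonzero eigenvalues $\lambda$ of $Q$, generate a finitely generated abelian group. Let $d$ be the order of its torsion subgroup. Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$, and call $\limsup|u_t|^{1/t}$ the *rate* of a sequence $(u_t)$. The first lemma is a standard fact about linear recurrences.

**Lemma 2.** Let $u_t=aQ^{dt}\xi$, for a real row vector $a$ and a real column vector $\xi$, and let $\rho<1$ be its rate. If $\rho=0$, then $u_t$ is eventually zero. If $0<\rho'<\rho$, then $|u_t|\ge(\rho')^t$ on a set of $t$ of density one. For distinct $m,m'\ge0$, the sequence $u_{t+m}-u_{t+m'}$ has the same form and the same rate.

*Proof.* The numbers $(\lambda/|\lambda|)^d$ generate a free abelian group. Let $e(\zeta_1),\ldots,e(\zeta_s)$ be a basis, so that $1,\zeta_1,\ldots,\zeta_s$ are rationally independent.

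Unless $u_t$ is eventually zero, the Jordan form of $Q^d$ gives $u_t=t^\nu\rho^t[T(t\zeta)+o(1)]$. Here $\rho>0$, $\nu\ge0$, and $T$ is a nonzero trigonometric polynomial on the $s$-torus (a nonzero constant if $s=0$). The zeros of $T$ have measure zero. By Weyl's equidistribution theorem, the upper density of $\{t:|T(t\zeta)|\le\delta\}$ tends to zero with $\delta$. This proves the first two claims.

For the last claim, differencing cannot raise the rate. It cannot lower it either, since for $m\ge1$,

$$u_t=\sum_{j\ge0}(u_{t+jm}-u_{t+(j+1)m}).\qquad∎$$

In the next two lemmas, $k$ is uniform on $\{1,\ldots,N\}$ and independent of the $U_{i\ell}$. Put $L=d\lceil\ln N/\ln(1/\alpha)\rceil$. The symbol $\operatorname{av}$ denotes expectation followed by averaging over $\ell=1,\ldots,L$.

A *trigonometric polynomial* is now a finite sum $G(x)=\sum_\xi c_\xi e(x\xi)$ with arbitrary real column vectors $\xi$ as frequencies. A uniform limit of such sums, on $\mathbb R^n$ or on $\mathbb Z^n$, is *almost periodic*.

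Write $\ell=\ell_0+dt$ with $1\le\ell_0\le d$, and let $\rho$ be the rate of the sequence $a_{\ell_0}Q^{dt}\xi$. Set $\chi_\ell(\xi)=1$ if $\rho=0$ or $t\ge\ln N/\ln(1/\rho)$, and set $\chi_\ell(\xi)=0$ otherwise. Put $\bar G_\ell=\sum_\xi c_\xi\chi_\ell(\xi)$.

**Lemma 3.** For every trigonometric polynomial $G$ and every $M\ge1$,

$$\limsup_{N\to\infty}\ \operatorname{av}\Bigl|\frac1M\sum_{m=0}^{M-1}G(ka_{\ell+dm})-\bar G_\ell\Bigr|\le M^{-1/2}\sum_\xi|c_\xi|.$$

Consequently $L^{-1}\sum_{\ell\le L}G(ka_\ell)$ converges in mean to the constant $\lim L^{-1}\sum_{\ell\le L}\bar G_\ell$. Convergence in mean to a constant also holds for every almost periodic $G$ on $\mathbb R^n$.

*Proof.* It suffices to take $G(x)=e(x\xi)$ and to fix $\ell_0$. Let $u_t=a_{\ell_0+dt}\xi$ and $t^*=\ln N/\ln(1/\rho)$, with $t^*=0$ if $\rho=0$. Fix $\delta>0$.

For $t\ge t^*+\delta\ln N$, we have $N|u_{t+m}|\to0$ uniformly. The average over $m$ then tends to 1.

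For all but $o(\ln N)$ of the $t\le t^*-\delta\ln N$, Lemma 2 shows that each difference $y=u_{t+m}-u_{t+m'}$ with $0\le m<m'<M$ satisfies $N^{-1+\delta'}\le|y|\le1/2$. Here $\delta'>0$ is fixed. Then $|E\,e(ky)|\le1/(2N|y|)\to0$, so the average over $m$ has second absolute moment $1/M+o(1)$.

The remaining $t$ form a fraction $O(\delta)+o(1)$ of the total. Letting $\delta\to0$ proves the inequality.

The limit of $L^{-1}\sum\bar G_\ell$ exists by the definition of $\chi_\ell$. Replacing each term of $L^{-1}\sum G(ka_\ell)$ by its average over $m$ changes the result by $O(M/L)$. Letting $N$ and then $M$ tend to infinity gives the second claim. Uniform approximation gives the third. ∎

For a bounded function $F$ on $\mathbb Z^n$, define

$$G_M(x)=E\,(P^MF)(\lfloor x_1+U_1\rfloor,\ldots,\lfloor x_n+U_n\rfloor),$$

with independent uniforms $U_1,\ldots,U_n$.

**Lemma 4.** Let $F$ be almost periodic on $\mathbb Z^n$, with $F(0)=0$. Then $(\ln N)^{-1}\sum_{\ell\ge1}F(K_\ell)$ converges in mean to the constant

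$$\Lambda(F)=\lim_{M\to\infty}\lim_{N\to\infty}\frac1{\ln N}\sum_{\ell\le L}EG_M(ka_\ell).$$

*Proof. Step 1: each $G_M$ is almost periodic.* We have

$$N_{ij}(K,u)-Kp_{ij}=\{Kq_{i,j-1}+u\}-\{Kq_{ij}+u\}.$$

Hence $P$ maps the function $e(K\xi)$ to

$$e(KQ\xi)\prod_{i\ge1}\psi_i(K_iq_{i0},\ldots,K_iq_{in}).$$

Each $\psi_i$ is an integral over $u$. It has period one in every argument and is continuous by dominated convergence. The image is thus a uniform limit of trigonometric polynomials with frequencies in $Q\xi+\Gamma$, where

$$\Gamma=\Bigl\{\gamma\in\mathbb R^n:\gamma_i\in\sum_{j\ge0}\mathbb Zp_{ij}\text{ for each }i\Bigr\}\supseteq\mathbb Z^n.$$

Likewise, the rounding in $G_M$ maps $e(K\xi)$ to $e(x\xi)$ times a continuous periodic function, which gives frequencies in $\xi+\mathbb Z^n$. Neither operation increases the supremum norm, so $G_M$ is almost periodic.

*Step 2: runs merge when the mean flows are near integers.* Put

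$$O_M(x)=\max_{K,K'\in\mathcal B(x)}|P^MF(K)-P^MF(K')|.$$

Choose $m_0\ge1$ with $2b\alpha^{m_0}\le1/4$. Let $\Theta$ be the finite set of vectors $p_{ij}Q^t\mathbf e_i$ with $0\le t<m_0$, $i\ge1$ and $j\ge0$. For $0<\delta<1/2$, let

$$B=\{x:\langle x\xi\rangle<\delta\text{ for all }\xi\in\Theta\}.$$

Take $x\in B$ and start a run at any $K\in\mathcal B(x)$. By Lemma 1(ii), its expected distance from $z(xQ^{m_0})$ after $m_0$ steps is at most $2b\alpha^{m_0}+C\delta$. Fix $\delta$ so that this is at most $1/2$.

Distinct integer vectors are at distance at least 1. Every such run therefore reaches the same point $z(xQ^{m_0})$ with probability at least $1/2$. Lemma 1(i) and Doeblin's contraction argument now give

$$O_M(x)\le O_{M-1}(xQ)\ \text{ for all }x,\qquad O_M(x)\le\tfrac12O_{M-m_0}(xQ^{m_0})\ \text{ for }x\in B,\ M\ge m_0.\tag{A.7}$$

*Step 3: the mean path visits $B$ often.* Let $\Psi(x)=\prod_{\xi\in\Theta}\cos^{2s}(\pi x\xi)$. Its coefficients are nonnegative and sum to one. Its constant term is at least $c_s=(2s+1)^{-|\Theta|}$. Since $\chi_\ell(0)=1$, it follows that $\bar\Psi_\ell\ge c_s$ for every $\ell$.

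Choose $s$ so large that $\cos^{2s}(\pi\delta)\le c_s/4$. Then $\Psi\le c_s/4$ outside $B$, while $\Psi\le1$ everywhere.

By Lemma 3 and Markov's inequality, the average of $\Psi(ka_{\ell+dm})$ over $m<M$ is at least $c_s/2$, except for a fraction at most $2c_s^{-1}M^{-1/2}+o(1)$ of the pairs $(k,\ell)$. For each of the other pairs, at least $c_sM/4$ of these $M$ points lie in $B$. Among those visits, at least $c_sM/(4m_0)$ can be chosen $m_0$ or more steps apart. By (A.7),

$$O_{M'}(ka_\ell)\le2\sup|F|\cdot2^{-c_sM/(4m_0)}\qquad\text{for all }M'\ge dM+m_0.$$

Therefore

$$\lim_{M\to\infty}\limsup_{N\to\infty}\ \operatorname{av}O_M(ka_\ell)=0.\tag{A.8}$$

*Step 4: conclusion.* For fixed $M$, the variables $F(K_{\ell+M})-P^MF(K_\ell)$ are bounded, and they are orthogonal at lags of $M$ or more. Their average over $\ell\le L$ tends to zero in mean square. By Lemma 1(i),

$$|P^MF(K_\ell)-G_M(ka_\ell)|\le O_M(ka_\ell).$$

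By Step 1 and Lemma 3, $L^{-1}\sum_{\ell\le L}G_M(ka_\ell)$ converges in mean to a constant $\lambda_M$. Thus

$$\limsup_{N}E\Bigl|\frac1L\sum_{\ell\le L}F(K_\ell)-\lambda_M\Bigr|\le\limsup_N\ \operatorname{av}O_M(ka_\ell).$$

By (A.8), the $\lambda_M$ form a Cauchy sequence, and $L^{-1}\sum_{\ell\le L}F(K_\ell)$ converges in mean to their limit. Finally, $L/\ln N$ converges, and $\sum_{\ell>L}E|F(K_\ell)|=O(1)$ by (A.1). ∎

### Proof of Theorem 4

*Parts (i) and (ii).* Apply Lemma 4 to the finitely many functions

$$F(K)=\phi\bigl(K_i[q_i(r')-q_i(r)]\bigr),\qquad i\ge1,\quad1\le r<r'\le s_i.\tag{A.9}$$

They do not involve the rewards. For fixed $k\ge2$, let

$$\delta_k=\sum_FE\Bigl|\frac1{\ln k}\sum_{\ell\ge1}F(K_\ell)-\Lambda(F)\Bigr|.$$

This sequence is bounded by (A.1). Since $\ln k/\ln N\to1$ uniformly for $N/\ln N\le k\le N$, Lemma 4 shows that its Cesàro means tend to zero. A nonnegative sequence with this property tends to zero along a set $\mathcal K$ of density one.

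By (A.2), $W_k/\ln k$ converges in mean along $\mathcal K$ to a constant $\sigma^2$, the corresponding linear combination of the $\Lambda(F)$. Together with (A.3), this proves the first limit in (i).

Now truncate the martingale in (A.3) at $\ell=\lceil\ln k/\ln(1/\alpha)\rceil$. The omitted part has variance $O(1)$. After division by $(\ln k)^{1/2}$, the retained differences tend to zero uniformly, and the sum of their conditional variances tends to the constant $\sigma^2$ in probability. These two conditions imply convergence to $N(0,\sigma^2)$ (Hall and Heyde 1980, Corollary 3.1 and the remarks following it). This proves (ii).

For the cost, note that $\operatorname{pr}(K_{i\ell}>0)\le ka_{i\ell}$. By Lemma 1(i), this probability equals one when $ka_{i\ell}>b$. If the sequence $a_{i,\ell_0+dt}$ has rate $\rho$, Lemma 2 therefore gives

$$\frac1{\ln k}\sum_{t\ge0}\operatorname{pr}(K_{i,\ell_0+dt}>0)\to\frac1{\ln(1/\rho)},$$

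where the limit is zero if $\rho=0$. Summing over $i\ge1$ and $\ell_0$ defines $\kappa$. Some rate is positive because tour length is unbounded, so $\kappa>0$. If $Q$ is primitive, all $nd$ rates equal $\beta^d$, and $\kappa=n/\ln(1/\beta)$.

*Part (iii).* Let $p_*$ be the least positive entry of $p$. For each $\ell$, some $y=a_{i\ell}p_{ij}$ is positive, and then $p_*^{\ell+1}\le y\le C\alpha^\ell$. By Riemann sums, $N^{-1}\sum_{k\le N}\phi(ky)\to1/6$ as $y\to0$ and $Ny\to\infty$. Summing over $C\le\ell\le c\ln N$ gives $N^{-1}\sum_{k\le N}H_k\ge c\ln N$ for large $N$.

By Lemma 4, the average of $k^2\operatorname{var}R'_k$ over $k\le N$ is $(\sigma^2+o(1))\ln N$. Theorem 1(iii) now gives $\sigma^2>0$. The formula for $V_k$ follows from (i).

*Part (iv).* Let $v$ be the positive left eigenvector of $Q$, normalized to have sum one. Fix $F$ as in (A.9), call its state $i_*$, and let $M\ge1$.

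The Fourier series of $\phi-1/6$ converges uniformly and has no constant term. By Step 1 of Lemma 4, $G_M-1/6$ is a uniform limit of trigonometric polynomials with frequencies

$$\xi=\sum_{t=0}^MQ^t\gamma_t,\qquad(\gamma_t)_i=\sum_jc_t(i,j)p_{ij}.$$

Here the $c_t(i,j)$ are integers indexed by the permitted moves with $i\ge1$. We may take $c_M(i_*,\cdot)$ equal to a nonzero integer on the successors numbered $r+1,\ldots,r'$ and zero on the others. In particular, it is not constant.

We claim that, for almost every $p$, all such frequencies satisfy $v\xi\ne0$. With $C_{ij}(z)=\sum_tc_t(i,j)z^t$,

$$v\xi=\sum_{i,j}v_ip_{ij}C_{ij}(\beta).$$

Because $\beta$ is a simple eigenvalue, this is a real analytic function on the convex set of matrices with the given positive entries. There are only countably many integer arrays. It thus suffices to show that the function is not identically zero.

Suppose that it is. For a given $p$, the array $x_{ij}=v_ip_{ij}$ is a positive solution of

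$$\sum_{i\ge1}x_{ij}=\beta\sum_{m\ge0}x_{jm},\qquad j=1,\ldots,n.\tag{A.10}$$

Conversely, normalize the rows of any positive solution. The result is an admissible matrix whose block $Q$ has the positive left eigenvector $(\sum_mx_{im})_i$ with eigenvalue $\beta$, and hence has spectral radius $\beta$. The linear form $\sum x_{ij}C_{ij}(\beta)$ therefore vanishes on a nonempty open subset of the solution space of (A.10). It must be a linear combination of those equations:

$$C_{ij}(\beta)=y_j-\beta y_i,\qquad y_0=0.$$

Fix a path from each state to 0, and solve $y_i=[y_j-C_{ij}(\beta)]/\beta$ along it. This gives $y_i=y_i(\beta)$, where $y_i(z)$ is a Laurent polynomial of degree at most $M-1$ that does not depend on $p$.

As $p$ varies, $\beta$ takes infinitely many values, since $\beta<1$ and $\beta\to1$ when all $p_{i0}\to0$. Hence $C_{ij}(z)=y_j(z)-zy_i(z)$ identically. Comparing coefficients of $z^M$ shows that $c_M(i_*,j)$ does not depend on $j$. This contradiction proves the claim.

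When $v\xi\ne0$, every sequence $a_{\ell_0+dt}\xi$ has rate $\beta^d$. All the frequencies then share the same indicator $\chi_\ell$, which vanishes for $\ln N/\ln(1/\beta)+O(1)$ values of $\ell\le L$. Each approximating polynomial $G$ thus has $\bar G_\ell=\chi_\ell G(0)$. Since $G_M(0)-1/6=-1/6$, Lemma 3 gives

$$\lim_N\frac1{\ln N}\sum_{\ell\le L}EG_M(ka_\ell)=\lim_N\frac1{\ln N}\sum_{\ell\le L}\frac{1-\chi_\ell}6=\frac1{6\ln(1/\beta)}.$$

By Lemma 4 this is $\Lambda(F)$. Substitute it in (A.2) and use $-\sum_{r<r'}\Delta_{ir}\Delta_{ir'}=\frac12\sum_r\Delta_{ir}^2$. ∎

### Proof of Theorem 5

Write $\sigma_k^2=k^2\operatorname{var}R'_k$. In both cases $\sigma_k\to\infty$ and $W_k/\sigma_k^2\to1$ in probability. This follows from the proof of Theorem 4 in the first case, and from (A.6) and Theorem 1(iii) in the second.

Let $W_k^\circ=\sum_{\ell,i}Y_i(K_{i\ell},U_{i\ell})^2$. The difference $W_k^\circ-W_k$ is a martingale sum with variance at most $D^2\sigma_k^2$. Hence $W_k^\circ/\sigma_k^2\to1$ in probability.

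With $\delta=\max_j|\hat h_j-h_j|$,

$$|\hat W_k-W_k^\circ|\le C(\delta+\delta^2)\sum_{\ell,i,j}(K_{ij,\ell+1}-K_{i\ell}p_{ij})^2 .$$

The last sum has mean $J_k$, which is at most $C\sigma_k^2$ by (A.4) and Theorem 1(iii). Since $\delta\to0$ in probability, $\hat W_k/\sigma_k^2\to1$ in probability. Theorems 3 and 4 and Slutsky's theorem complete the proof. ∎
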